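# Balancing Primal and Dual Regularization in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized interior-point methods for semidefinite programming (SDP) have a primal parameter $\rho_k$ and a dual parameter $\delta_k$. Dehghani, Goffin and Orban let the two decrease at independent rates and assume that the iterates stay bounded. We construct solvable SDPs on which boundedness fails even when every regularized barrier subproblem is solved exactly, and we prove matching convergence theorems. Suppose that both parameters decrease linearly, that the steps are long enough, and that the duality measure divided by $\min(\rho_k,\delta_k)$ is summable. Convergence is then guaranteed on every solvable SDP if and only if $\log\rho_k/\log\delta_k\to1$. If $\rho_k/\delta_k$ is also nondecreasing, convergence is guaranteed on every solvable SDP whose primal optimal set has singularity degree at most $d$, where $d\ge2$, if and only if $\sum_k\rho_k^{1/(1-2^{1-d})}/\delta_k<\infty$. The same holds with primal and dual exchanged.

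## 1 Introduction

Consider the pair of semidefinite programs

$$
\underset{X}{\text{minimize}}\ \ C\bullet X\quad\text{subject to}\quad \mathcal AX=b,\ \ X\succeq0,\tag{1}
$$

$$
\underset{y,Z}{\text{maximize}}\ \ b^Ty\quad\text{subject to}\quad \mathcal A^*y+Z=C,\ \ Z\succeq0,\tag{2}
$$

where $C,X,Z$ belong to the space $\mathcal S^n$ of symmetric matrices, $C\bullet X=\operatorname{tr}(CX)$, and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear. We call the pair *solvable* if both optimal values are attained and equal. Strict feasibility is not assumed.

The method of Dehghani, Goffin and Orban [DGO12] takes, at iteration $k$, a Newton step on the system

$$
\begin{aligned}
C-\mathcal A^*y-Z+\rho_k(X-X_{k-1})&=0,\\
\mathcal AX-b+\delta_k(y-y_{k-1})&=0,\\
XZ&=\mu I,\qquad X,Z\succ0.
\end{aligned}\tag{3}
$$

Their Algorithm 10.1 allows $\rho_k$ and $\delta_k$ to decrease at unrelated linear rates. Their Theorem 5 recovers a solution provided the step lengths stay away from zero and $\{(X_k,Z_k)\}$ is bounded.

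When $\rho_k/\delta_k$ is constant and the subproblems are solved accurately, boundedness follows from proximal-point theory. We determine how far that ratio may vary. For linearly decreasing parameters, and under the accuracy conditions of Definition 2, the results are as follows.

1. Convergence is guaranteed on all solvable SDPs if and only if $\log\rho_k/\log\delta_k\to1$ (Theorem 3).
2. If $\rho_k/\delta_k$ is monotone, a single series decides whether convergence is guaranteed up to a given singularity degree (Theorem 4).

The necessity statements come from explicit problems on which (3) is solved exactly. The smallest has order four. On it, $\rho_k=2^{-k}$ and $\delta_k=4^{-k}$ give unbounded iterates from an explicit starting point, for every choice of barrier parameters. For any two distinct geometric rates, a problem from the same two families gives exponential growth (Theorem 2).

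## 2 Motivation and related works

With $\mu=0$ and a constant ratio $\rho_k/\delta_k$, iteration (3) is, up to scaling, Rockafellar's proximal method of multipliers, which converges on every solvable problem [Roc76]. Friedlander and Orban [FO12] combined it with interior-point steps for quadratic programming, and [DGO12] carried their method to SDP.

Later analyses avoid the boundedness assumption but keep the ratio constant. Pougkakiotis and Gondzio [PG22] take $\rho_k=\delta_k=\mu_k$ for strictly feasible SDPs. Cipolla and Gondzio [CG22] fix both parameters for quadratic programs.

Variable-metric theory [PLS08, CV13] uses uniformly equivalent metrics with summable relative changes. Here that forces $\rho_k/\delta_k$ to have a positive finite limit. Theorem 3 allows the ratio to oscillate between arbitrarily small and arbitrarily large values, and Theorem 4 allows it to grow exponentially. Li, Rockafellar and Sun [LRS26] treat semidefinite proximal terms and obtain bounded primal iterates for the augmented Lagrangian method when the primal solution set is bounded. Our solution sets may both be unbounded.

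Relative rates are known to matter in related settings. Haeser, Hinder and Ye [HHY21] relate boundedness of interior-point multipliers to the rates of infeasibility and complementarity. Tsuchiya et al. [TLMO19] show that, under a duality gap, the limiting value of a perturbed SDP depends on the ratio of the primal and dual perturbations. Our examples have no duality gap, and they diverge however quickly complementarity is reduced.

The examples use a repeated-squaring system of the kind with which Sturm [Stu00] showed that his error bound is tight. Lemma 8 is a dual form of his facial-reduction argument. Our contribution is the analysis of the two-parameter iteration and the resulting exact conditions.

## 3 Notation

Norms are Euclidean or Frobenius. We write $w=(X,y)$, $M_k=\operatorname{diag}(\rho_kI,\delta_kI)$ and $\|w\|_M^2=\langle w,Mw\rangle$. A solvable pair has optimal value $f^*$ and solution set $\mathcal W^*=\mathcal X^*\times\mathcal Y^*$. The letter $c$ denotes a positive constant that may change from line to line. Constants may depend on the problem and the run, but not on $k$.

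For $d\ge2$, put

$$
q=2^d,\qquad e=\frac q{q-2}=\frac1{1-2^{1-d}}.
$$

Let $\mathcal L\subset\mathcal S^n$ be an affine set containing a positive semidefinite matrix. Its *singularity degree* [Stu00] is the least $d\ge0$ for which there are matrices $W_1,\dots,W_d$, orthogonal to every element of $\mathcal L$, and subspaces $\mathbb R^n=\mathcal V_0\supseteq\dots\supseteq\mathcal V_d$ such that:

- the form $v^TW_iv$ is nonnegative on $\mathcal V_{i-1}$, and its zero set there is $\mathcal V_i$;
- $\mathcal V_d$ is the range of a positive semidefinite element of $\mathcal L$.

It is finite by facial reduction [BW81]. We write $d_P$ and $d_D$ for the singularity degrees of

$$
\mathcal L_P=\{X:\mathcal AX=b,\ C\bullet X=f^*\},\qquad
\mathcal L_D=\{C-\mathcal A^*y:b^Ty=f^*\}.
$$

Both are at most one if a strictly complementary solution exists.

## 4 The regularized iteration

**Definition 1 (Schedules).** A positive sequence *decreases linearly* if the ratios of its consecutive terms lie in an interval $[\kappa,\bar\kappa]\subset(0,1)$. A schedule $(\rho_k,\delta_k)$ is *admissible* if both sequences decrease linearly. In that case $\kappa$ denotes a common lower bound on the ratios.

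**Definition 2 (Runs).** Let $R_k=(C-\mathcal A^*y_k-Z_k,\ \mathcal AX_k-b)$ and $\mu_k=X_k\bullet Z_k/n$. A *run* is a sequence with $X_k,Z_k\succeq0$ and

$$
R_k=(1-\alpha_k)R_{k-1}-M_k(w_k-w_{k-1}),\qquad 0<\alpha_k\le1.\tag{4}
$$

For an admissible schedule, a run is *accurate* if

$$
\inf_k\alpha_k>1-\kappa\qquad\text{and}\qquad\sum_k\frac{\mu_k}{\min(\rho_k,\delta_k)}<\infty.\tag{5}
$$

A run is *central* if each iterate with $k\ge1$ solves (3) with a prescribed $\mu=\mu_k>0$. In that case we take $\alpha_k=1$.

A Newton step of length $\alpha_k$ on (3) satisfies (4), whichever symmetrization is used. We impose no neighborhood conditions.

A central run exists and is unique for every $w_0$. Indeed, $X_k$ is the minimizer of the strongly convex function

$$
C\bullet X-y_{k-1}^T(\mathcal AX-b)+\frac{\|\mathcal AX-b\|^2}{2\delta_k}+\frac{\rho_k}2\|X-X_{k-1}\|^2-\mu_k\log\det X.\tag{6}
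$$

To handle damped steps, define the *centers*

$$
w_k^c=(X_k^c,y_k^c)=w_{k-1}+(1-\alpha_k)M_k^{-1}R_{k-1}.
$$

Then $R_k=M_k(w_k^c-w_k)$, and

$$
X^c_{k+1}=\beta_kX^c_k+(1-\beta_k)X_k,\qquad
y^c_{k+1}=\beta'_ky^c_k+(1-\beta'_k)y_k,\tag{7}
$$

where $\beta_k=(1-\alpha_{k+1})\rho_k/\rho_{k+1}$ and $\beta_k'=(1-\alpha_{k+1})\delta_k/\delta_{k+1}$. Both weights vanish in a central run. In an accurate run, both are at most some $\beta<1$.

**Lemma 1.** *Consider a run on a solvable pair. Let $\tilde w=(\tilde X,\tilde y)$ satisfy $\tilde X\in\mathcal L_P$ and $b^T\tilde y=f^*$, and put $\tilde Z=C-\mathcal A^*\tilde y$. Then*

$$
\|w_k-\tilde w\|_{M_k}^2+\|w_k-w^c_k\|_{M_k}^2+2\tilde Z\bullet X_k+2Z_k\bullet\tilde X
=\|w_k^c-\tilde w\|_{M_k}^2+2n\mu_k.\tag{8}
$$

*The matrices $\tilde X$ and $\tilde Z$ need not be semidefinite.*

**Proof.** Since $\mathcal A\tilde X=b$ and $\tilde Z\bullet\tilde X=0$,

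$$
\langle R_k,w_k-\tilde w\rangle=(\tilde Z-Z_k)\bullet(X_k-\tilde X)=\tilde Z\bullet X_k+Z_k\bullet\tilde X-n\mu_k.
$$

Substitute $R_k=M_k(w_k^c-w_k)$ and expand $\|w_k^c-\tilde w\|^2_{M_k}$. □

**Lemma 2.** *Consider a central or accurate run on a solvable pair, and let $w^*\in\mathcal W^*$. Suppose that $\omega_k>0$, that $\rho_k/\omega_k$ and $\delta_k/\omega_k$ are nonincreasing, and that $\sum\mu_k/\omega_k<\infty$. Then $\|w_k-w^*\|^2_{M_k}$ and $\|w^c_k-w^*\|^2_{M_k}$ are $O(\omega_k)$.*

**Proof.** Put $N_k=M_k/\omega_k$ and $B_k=\operatorname{diag}(\beta_kI,\beta_k'I)$. Then $N_{k+1}B_k=\theta_kN_k$ for a scalar $\theta_k\in[0,1]$, and $N_{k+1}(I-B_k)\preceq(1-\theta_k)N_k$. Convexity in (7), followed by (8), gives

$$
\begin{aligned}
\|w^c_{k+1}-w^*\|^2_{N_{k+1}}
&\le\theta_k\|w^c_k-w^*\|^2_{N_k}+(1-\theta_k)\|w_k-w^*\|^2_{N_k}\\
&\le\|w^c_k-w^*\|^2_{N_k}+2n\mu_k/\omega_k.
\end{aligned}
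$$

Summation gives the bound on the centers, and (8) gives the bound on the iterates. □

## 5 Two problems with unbounded iterates

### 5.1 Construction

Fix $d\ge2$. The system

$$
\begin{bmatrix}1&t_j\\ \bar t_j&2t_{j+1}\end{bmatrix}\succeq0\quad(j=1,\dots,d),\qquad t_{d+1}=0,\tag{9}
$$

has only the solution $t=0$. We write it once in the form (1) and once in the form (2).

In each version, one regularization parameter, called $\sigma$, limits how quickly the violation of (9) can decrease. The other, called $\tau$, determines how much that violation adds to a multiplier. We name the pair $X,Z$ as $U,V$, in an order specified below, with diagonal blocks

$$
U^j=\begin{bmatrix}a_j&x_j\\ \bar x_j&v_j\end{bmatrix},\qquad
V^j=\begin{bmatrix}*&-u_j\\-\bar u_j&z_j\end{bmatrix}.
$$

All runs in this section are central. We usually suppress $k$ and write $\Delta x=x(k)-x(k-1)$.

**The primal chain.** Let $n=2d$ and $C=0$. On the $2\times2$ diagonal blocks of $X$, impose

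$$
X^j_{11}=1,\qquad 2X^{j+1}_{12}-X^j_{22}=0\qquad(j=1,\dots,d),
$$

with $X^{d+1}=0$. Let $\nu_j$ be the multiplier of the second constraint, and put $\nu_0=0$. Start from $y_0=0$ and $X_0=I$, except that the first block has off-diagonal entries $1/2$.

Set $(U,V,\sigma,\tau)=(X,Z,\rho,\delta)$. We call $X$ the *position* and $y$ the *multiplier*. Equations (3) give

$$
u_j=\nu_{j-1}-\sigma\Delta x_j,\qquad z_j=\nu_j+\sigma\Delta v_j,\qquad v_j-2x_{j+1}=\tau\Delta\nu_j.\tag{10}
$$

**The dual chain.** Let $t_1$ be complex, let $t_2,\dots,t_d$ be real, and put $y=(\operatorname{Re}t_1,\operatorname{Im}t_1,t_2,\dots,t_d)$. Let $b=0$, and let $C-\mathcal A^*y$ be block diagonal with the blocks (9). Each Hermitian block $S+iK$ stands for the real matrix $\left[\begin{smallmatrix}S&-K\\K&S\end{smallmatrix}\right]$, so this is a real SDP with $n=4d$.

Set $(U,V,\sigma,\tau)=(Z,X,\delta,\rho)$. Now $y$ is the position and $X$ is the multiplier. Start from $t=(1,0,\dots,0)$ and $X_0=I$, except that $u_1=i/2$. With $z_0=0$, equations (3) give

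$$
x_j=t_j-\tau\Delta u_j,\qquad v_j=2t_{j+1}+\tau\Delta z_j,\qquad 4(z_{j-1}-u_j)=\sigma\Delta t_j.\tag{11}
$$

**Common properties.** The iterates keep the stated block structure, with real blocks for $j\ge2$. Indeed, the structured matrices form a subspace that contains the data and is closed under inversion. The minimizer of (6) on this subspace is therefore stationary on all of $\mathcal S^n$.

Both problems are solvable, with zero as an optimal multiplier. Both have linearly independent constraints, so (3) shows that, for bounded parameters, $\{w_k\}$ is bounded if and only if $\{(X_k,Z_k)\}$ is. Taking for $W_1,\dots,W_d$ the functionals $v_d,\ v_{d-1}-2x_d,\ \dots,\ v_1-2x_2$ shows that $d_P\le d$ for the primal chain and $d_D\le d$ for the dual chain.

The equation $UV=\mu I$ gives

$$
a_ju_j=x_jz_j,\qquad z_jv_j=\mu+\bar x_ju_j=\mu+z_j|x_j|^2/a_j.\tag{12}
$$

Let $f=\nu_d$ in the primal chain and $f=z_d$ in the dual chain. Then

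$$
v_d=\tau\Delta f,\tag{13}
$$

so $f$ is increasing and is positive for $k\ge1$. If the position is bounded, then $z_d=f+O(\sigma)$.

### 5.2 Bounds on the constraint violation

We argue by contradiction from the following hypothesis.

**(H)** The position and $\sigma$ are bounded. For some $\lambda\ge1$ and $\Lambda=\lambda^k$, the multiplier is $O(\Lambda)$ and $\tau\Lambda\to0$.

Put $z_0=0$ in both chains, and define

$$
\hat x_j=\max_{0\le l\le3}|x_j(k-l)|,\qquad G=\max_{0\le l\le3d}v_d(k-l)^{1/q}.
$$

**Lemma 3.** *Under (H), $U$ is bounded, $a_j\to1$, and*

$$
z_{j-1}-u_j=O(\sigma\hat x_j)\quad(j\ge1),\qquad v_{j-1}-2x_j=o(\hat x_j)\quad(j\ge2),\tag{14}
$$

$$
\hat x_j=O\big(G^{2^{j-1}}\big),\qquad z_j=O\big(\Lambda G^{q-2^j}+\sigma\big)\quad(j\ge1).\tag{15}
$$

**Proof.** By (3), $U=O(1)$, $V=O(\Lambda)$ and $a_j=1+O(\tau\Lambda)$. Hence (12) gives $u_j=O(\Lambda|x_j|)$.

In the primal chain, let $j\ge2$. Since $\nu_{j-1}=u_j+\sigma\Delta x_j$, we have

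$$
v_{j-1}-2x_j=\tau\Delta(u_j+\sigma\Delta x_j)=O(\tau\Lambda\hat x_j).
$$

This estimate involves $x_j$ only at iterations $k-2,\dots,k$. Therefore $z_{j-1}-u_j=\sigma\Delta(v_{j-1}+x_j)=O(\sigma\hat x_j)$. For $j=1$, use $u_1=-\sigma\Delta x_1$.

In the dual chain,

$$
z_{j-1}-u_j=\tfrac14\sigma\Delta(x_j+\tau\Delta u_j)=O(\sigma\hat x_j),
$$

again using only iterations $k-2,\dots,k$. Therefore $v_{j-1}-2x_j=\tau\Delta(z_{j-1}+2u_j)=O(\tau\Lambda\hat x_j)$ for $j\ge2$. This proves (14).

Next, $|x_d|^2\le a_dv_d$ and $|x_{j-1}|^2\le a_{j-1}v_{j-1}=O(\hat x_j)$. Descending on $j$ gives the first part of (15). The second part follows by descending from $z_d=O(\Lambda)$, using $z_{j-1}=O(|x_j|z_j+\sigma\hat x_j)$. □

The next lemma is the main estimate. It says that the violation $v_d$ cannot decrease faster than $\sigma$ permits.

**Lemma 4.** *Assume (H), and let $g$ decrease linearly. If*

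$$
v_d=O(g^q),\qquad\Lambda g^{q-2}=O(\sigma),\qquad\mu=o(\Lambda g^q),
$$

*then $\liminf v_d/g^q>0$.*

**Proof.** We have $G=O(g)$. By (15), $\hat x_j=O(g^{2^{j-1}})$, $z_2=O(\sigma/g^2)$, and $\zeta:=z_1/\sigma$ is bounded. Equations (12) and (14) with $j=2$ give

$$
\zeta\le c|x_2|/g^2+o(1)\le cv_1/g^2+o(1).
$$

Multiply by $\zeta$, and use $z_1v_1=\mu+z_1|x_1|^2/a_1$ together with $\mu=o(\sigma g^2)$. This gives $\zeta^2\le c|x_1|^2/g^2+o(1)$, and hence

$$
\zeta\le c|x_1|/g+o(1).\tag{16}
$$

We claim that, for large $k$, there is a positive sequence $\gamma_k$, bounded above and below by positive multiples of $|x_1(k)|$, such that

$$
\gamma_{k-1}/\gamma_k\le1+c\zeta_k+o(1).\tag{17}
$$

Put $h_k=z_1(k)/a_1(k)>0$. In the primal chain, (10) and (12) give $x_1(k-1)=(1+h_k/\sigma_k)x_1(k)$, so $\gamma=x_1$ works.

In the dual chain, the triple $(t,x,u)=(t_1,x_1,u_1)$ satisfies

$$
u(k)=h_kx(k),\qquad t(k)=t(k-1)-4u(k)/\sigma_k,\qquad x(k)=t(k)-\tau_k\Delta u(k).
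$$

Regard this as a linear recurrence with given real coefficients. Elimination yields

$$
H_kx(k)=t(k-1)+\tau_ku(k-1),\qquad H_k=1+4h_k/\sigma_k+\tau_kh_k.
$$

Each step is an invertible map of $(t,u)$, because $h_k>0$. The initial value is $(1,i/2)$. Thus the real and imaginary parts of our solution form a basis of the real solutions.

Let $H=\sup H_k$, which is finite. If a real solution has $x(k-1)>0$ and $t(k-1)>x(k-1)/2$, then

$$
x(k)\ge\frac{t(k-1)}{H_k}\ge\frac{x(k-1)}{2H},\qquad
t(k)\ge(1-2H\tau_kh_{k-1})\,x(k).
$$

Since $\tau_kh_{k-1}\to0$, the open cone $\{x>0,\ t>x/2\}$ is invariant from some iteration on. Solutions in this cone satisfy $x(k-1)/x(k)\le H_k+o(1)$.

Choose two independent solutions in the cone, and let $\gamma$ be the sum of their $x$-components. Then $\gamma$ satisfies (17). These two solutions form another basis, so $\gamma$ is comparable to $|x_1|$. This proves the claim.

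Now put $\phi_k=\gamma_k/g_k$, and let $\bar\kappa<1$ bound $g_k/g_{k-1}$. By (16) and (17),

$$
\phi_{k-1}\le\bar\kappa\,\phi_k\,(1+c\phi_k+o(1)).
$$

Hence there is $\phi_*>0$ such that $\phi_k\ge\min(\phi_*,\phi_{k-1})$ for all large $k$. It follows that $|x_1|\ge cg$ eventually. Finally, use $v_j\ge|x_j|^2/a_j$ and $2x_{j+1}=v_j+o(g^{2^j})$ successively to obtain $v_d\ge cg^q$. □

**Lemma 5.** *Suppose that the schedule is admissible, the run is bounded, and $\mu=O(\sigma^e)$. Then $v_d=O(\sigma^e)$.*

**Proof.** Hypothesis (H) holds with $\Lambda=1$. Put $\pi_j=z_jv_j$. By (12), (14) and (15), we have $\pi_1=\mu+O(\sigma G^2)$ and, for $j\ge2$,

$$
\pi_j=\mu+x_jz_{j-1}+O(\sigma G^2)=\mu+\tfrac12\pi_{j-1}+o(G^q)+O(\sigma G^2).
$$

Also, $z_d=f+O(\sigma)$ is eventually bounded away from zero. Thus $v_d\le o(G^q)+c\sigma G^2+c\sigma^e$.

By Young's inequality, for each $\varepsilon>0$ we eventually have $v_d\le\varepsilon G^q+c_\varepsilon\sigma^e$. Put $F_k=v_d(k)/\sigma_k^e$. Linear decrease gives $G^q\le c\sigma_k^e\max_{l\le k}F_l$. For small $\varepsilon$ and large $k$, therefore,

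$$
F_k\le\tfrac12\max_{l\le k}F_l+c_\varepsilon.
$$

Hence $F_k$ is bounded. □

### 5.3 Divergence

**Theorem 1.** *Let the schedule be admissible and let $0<\mu_k=o(\sigma_k^e)$. On either chain, the central run of Section 5.1 is unbounded if $\sum_k\sigma_k^e/\tau_k=\infty$.*

**Proof.** Suppose that the run is bounded. By Lemma 5, Lemma 4 applies with $\Lambda=1$ and $g=\sigma^{1/(q-2)}$. Thus $v_d\ge c\sigma^e$ eventually. By (13), $f\to\infty$, a contradiction. □

A bounded central run on either chain also satisfies $\sum\mu_k/\tau_k<\infty$, since $\mu\le z_dv_d$. The summability requirement in (5) is therefore necessary for central runs.

For geometric schedules we can say more, and we may keep one parameter fixed.

**Theorem 2.** *Let $\sigma_k=\sigma_0\kappa_\sigma^k$ and $\tau_k=\tau_0\kappa_\tau^k$, where $0<\kappa_\tau<\kappa_\sigma\le1$. Put*

$$
\lambda_d=\big(\kappa_\sigma^q/\kappa_\tau^{q-2}\big)^{1/(2q-2)}.
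$$

*On either chain, the central run of Section 5.1 has the following properties.*

*i. If $\lambda_d\ge1$, it is unbounded for every sequence $\mu_k>0$.*

*ii. If $\lambda_d>1$ and $\sum\mu_k/\tau_k<\infty$, then $\limsup\|w_k\|/\lambda_d^k>0$.*

*iii. If $\kappa_\tau\lambda_d^3>1$ and $\sum\mu_k/\tau_k<\infty$, then $\operatorname{dist}(w_k,\mathcal W^*)$ is unbounded.*

**Proof.** For part i, suppose that the run is bounded. Take $\Lambda=1$ and $g=\tau^{1/q}$, so that $g^{q-2}=O(\sigma)$. Since $f$ converges, (13) gives $v_d=o(g^q)$. Moreover, $\mu\le z_dv_d=o(g^q)$. This contradicts Lemma 4.

In parts ii and iii, Lemma 2 with $\omega=\sigma$ shows that the position is bounded and the multiplier is $O(\sqrt{\sigma/\tau})$.

For part ii, suppose that the multiplier is $o(\Lambda)$, where $\Lambda=\lambda_d^k$. Since $\kappa_\tau\lambda_d=(\kappa_\sigma\kappa_\tau)^{q/(2q-2)}<1$, hypothesis (H) holds and $g=(\tau\Lambda)^{1/q}$ decreases linearly. The definition of $\lambda_d$ gives $\Lambda g^{q-2}=O(\sigma)$. Again $v_d=o(g^q)$ and $\mu\le z_dv_d=o(\Lambda g^q)$, contradicting Lemma 4.

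For part iii, complementarity and feasibility show that every optimal multiplier vanishes outside the component, or real block, that represents $f$. If the distance were bounded, then $u_d$ would be bounded and the multiplier would be $O(1+f)$. The bound $O(\sqrt{\sigma/\tau})$ on the multiplier shows that $a_d$, $v_d$ and $z_d\mu$ are bounded. By (12),

$$
z_d^2v_d=z_d\mu+a_du_d^2=O(1).
$$

Since $z_d=f+O(1)$, it follows that $\Delta(f^3)\le3f^2v_d/\tau=O(1/\tau)$. Thus $f=O(\kappa_\tau^{-k/3})=o(\lambda_d^k)$, contradicting part ii. □

As $d\to\infty$, $\lambda_d\to\sqrt{\kappa_\sigma/\kappa_\tau}>1$. Part ii therefore applies to any two distinct rates when $d$ is large. It also shows that the base in the bound $\|w_k\|=O\big((\kappa_\sigma/\kappa_\tau)^{k/2}\big)$ from Lemma 2 is the best possible over solvable SDPs. Part iii applies for large $d$ whenever $\kappa_\tau<\kappa_\sigma^3$.

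## 6 Convergence analysis

We now prove the matching sufficient conditions, using two error bounds from Appendix A. Define

$$
\xi_k=\operatorname{dist}(X_k^c,\mathcal X^*),\qquad
\eta_k=\operatorname{dist}(y_k^c,\mathcal Y^*),\qquad
\Gamma_k=1+\max_{1\le l\le k}\max(\|w_l\|,\|w_l^c\|),
$$

$$
E_k=\frac{\rho_k}{\delta_k}\xi_k^2+\frac{\delta_k}{\rho_k}\eta_k^2+2n\mu_k\Big(\frac1{\rho_k}+\frac1{\delta_k}\Big).
$$

**Lemma 6.** *Consider an accurate run on a solvable pair, with an admissible schedule.*

*i. For every $w^*\in\mathcal W^*$, both $\|w_k-w^*\|^2$ and $\|w_{k+1}^c-w^*\|^2$ are at most $\|w_k^c-w^*\|^2+E_k$.*

*ii. If $(\rho_k+\delta_k)\Gamma_k=O(\theta^k)$ for some $\theta<1$, then $\xi_{k+1}+\eta_{k+1}=O(\vartheta^k\Gamma_k)$ for some $\vartheta<1$.*

*iii. If $\Gamma_k$ is bounded and $\sum E_k<\infty$, then $(X_k,y_k,Z_k)$ converges to a solution.*

**Proof.** In (8), let $\tilde X$ be the projection of $X_k^c$ onto $\mathcal X^*$, and let $\tilde y=y^*$. Then

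$$
\|y_k-y^*\|^2\le\|y_k^c-y^*\|^2+\frac{\rho_k}{\delta_k}\xi_k^2+\frac{2n\mu_k}{\delta_k}.
$$

By (7), the same bound holds for $\|y_{k+1}^c-y^*\|^2$. Adding the corresponding primal inequalities proves part i.

For part ii, we have $\|R_k\|\le2(\rho_k+\delta_k)\Gamma_k$ and

$$
C\bullet X_k-b^Ty_k=n\mu_k+\langle R_k,w_k\rangle.
$$

The residual of Lemma 7 at $w_k$ is therefore $O((\rho_k+\delta_k)\Gamma_k^2)$. That lemma gives $\operatorname{dist}(w_k,\mathcal W^*)=O(\theta^{ak}\Gamma_k)$ for some $a>0$. By (7), $\xi_{k+1}\le\beta\xi_k+\operatorname{dist}(w_k,\mathcal W^*)$, and likewise for $\eta_k$. Since $\Gamma_k$ is nondecreasing, part ii follows.

For part iii, part ii shows that the centers have a limit point $w^*\in\mathcal W^*$. Part i gives

$$
\|w_l-w^*\|^2\le\|w_k^c-w^*\|^2+\sum_{j\ge k}E_j\qquad(l\ge k).
$$

Hence $w_l\to w^*$. Since $R_l\to0$, the slack $Z_l$ converges too. □

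### 6.1 All solvable problems

**Theorem 3.** *For an admissible schedule, the following are equivalent.*

*i. $\log\rho_k/\log\delta_k\to1$.*

*ii. Every accurate run on every solvable SDP converges to a solution.*

*iii. Every accurate central run on every solvable SDP is bounded.*

**Proof.** Assume i, and put $\chi_k=\max(\rho_k/\delta_k,\delta_k/\rho_k)$. Then $\log\chi_k=o(k)$. Lemma 2 with $\omega_k=1$ gives $\Gamma_k=O(\min(\rho_k,\delta_k)^{-1/2})$, so

$$
(\rho_k+\delta_k)\Gamma_k=O\Big(\sqrt{\chi_k(\rho_k+\delta_k)}\Big).
$$

Thus Lemma 6(ii) applies, and $E_k\le\varepsilon_k\Gamma_{k-1}^2$ for $k\ge2$, with a summable sequence $\varepsilon_k$. Lemma 6(i) now gives

$$
\Gamma_k^2\le c+c\sum_{l=2}^k\varepsilon_l\Gamma_{l-1}^2.
$$

By the discrete Gronwall inequality, $\Gamma_k$ is bounded. Then $\sum E_k<\infty$, and Lemma 6(iii) proves ii. Clearly ii implies iii.

If i fails, name the two parameters $\sigma,\tau$ so that $\limsup\log\tau_k/\log\sigma_k>1$. Choose $d$ so that $e$ is smaller than this limit superior. Then $\sigma_k^e/\tau_k\ge1$ infinitely often.

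Take $\mu_k=2^{-k}\min(\rho_k,\delta_k)^2$. The central run on the corresponding chain is accurate, and $\mu_k=o(\sigma_k^e)$ because $e\le2$. By Theorem 1 it is unbounded, so iii fails. □

### 6.2 Problems of bounded singularity degree

To reach the exact series in Theorem 1, we compare the multipliers with a moving point that may be slightly infeasible.

**Theorem 4.** *Let the schedule be admissible, with $\rho_k/\delta_k$ nondecreasing, and let $d\ge2$. Every accurate run on every solvable SDP with $d_P\le d$ converges to a solution if and only if*

$$
\sum_k\frac{\rho_k^{\,e}}{\delta_k}<\infty,\qquad e=\frac1{1-2^{1-d}}.\tag{18}
$$

*On solvable SDPs with $d_P\le1$, accurate runs converge without (18). The same statements hold with $\rho_k$ and $\delta_k$ exchanged and $d_D$ in place of $d_P$.*

**Proof.** Necessity follows from Theorem 1, with the sequence $\mu_k$ used in the preceding proof.

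For sufficiency, put $r_k=\rho_k/\delta_k$ and

$$
T_k=r_k\xi_k^2,\qquad S_k=r_k\operatorname{dist}(X_k,\mathcal X^*)^2,\qquad L=\frac2{\kappa(1-\beta)}.
$$

Lemma 2 with $\omega_k=\rho_k$ shows that $X_k$ and $X_k^c$ are bounded. Take $\Pi$, $\tilde y(s)$, $c_1,c_2,c_3$ and $p=2^{d-1}$ from Lemma 8. Since $\|\mathcal AX_k-b\|=\delta_k\|y_k-y_k^c\|$, inequality (23) gives

$$
S_k\le c_3\big(r_k\,\Pi\bullet X_k+\rho_k\delta_k\|y_k-y_k^c\|^2\big).\tag{19}
$$

For large $k$, define $s_k\in(0,1]$ by $2c_1s_k^{p-1}=Lc_3\rho_k$, and put $\tilde y_k=\tilde y(s_k)$. Then $s_k^p=O(\rho_k^e)$. The numbers $\ell_k=\|\tilde y_{k+1}-\tilde y_k\|$ are summable, because $s_k$ decreases and $\tilde y$ is polynomial.

Apply (8) with $\tilde y_k$ and the projection of $X_k^c$ onto $\mathcal X^*$. Divide by $\delta_k$ and use (22) and (19). Once $Lc_3\rho_k\delta_k\le1$, we obtain

$$
\|y_k-\tilde y_k\|^2+LS_k\le\|y_k^c-\tilde y_k\|^2+T_k+\varepsilon_k,\tag{20}
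$$

where $\varepsilon_k=c(\rho_k^e+\mu_k)/\delta_k$ is summable.

If $d_P\le1$, use Lemma 8 with $d=1$ and $s_k=1$. Then $c_2=0$, and $2c_1\ge Lc_3\rho_k$ eventually. So (20) holds with $\varepsilon_k=2n\mu_k/\delta_k$.

Next, $r_{k+1}\beta_k=r_k\beta_k'$ and $r_{k+1}\le r_k/\kappa$. Convexity in (7), together with (20), gives

$$
\begin{aligned}
T_{k+1}&\le\beta_k'T_k+S_k/\kappa,\\
\|y_{k+1}^c-\tilde y_k\|^2&\le\|y_k^c-\tilde y_k\|^2+(1-\beta_k')(T_k-LS_k)+\varepsilon_k.
\end{aligned}
$$

Put $\Phi_k=\|y_k^c-\tilde y_k\|^2+2T_k$. Add twice the first inequality to the second. By the choice of $L$, the coefficient of $S_k$ is nonpositive. Using $(x+\ell)^2\le(1+\ell)(x^2+\ell)$ to move from $\tilde y_k$ to $\tilde y_{k+1}$, we find

$$
\Phi_{k+1}\le(1+\ell_k)\big(\Phi_k-(1-\beta)T_k+\varepsilon_k+\ell_k\big).\tag{21}
$$

Thus $\Phi_k$ is bounded and $\sum T_k<\infty$. By (20), $\Gamma_k$ is bounded. Lemma 6(ii) then gives $\sum\eta_k^2<\infty$. Since $\delta_k/\rho_k$ is bounded, $\sum E_k<\infty$, and Lemma 6(iii) gives convergence.

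In the exchanged case, Lemma 2 with $\omega_k=\delta_k$ bounds $y_k$ and $y_k^c$. It also gives

$$
\|C-\mathcal A^*y_k-Z_k\|=\rho_k\|X_k-X_k^c\|=O\big(\sqrt{\rho_k\delta_k}\big),
$$

so $Z_k$ is bounded. The dual part of Lemma 8 therefore applies. Equations (7) and (8) are symmetric in the primal and dual variables, so (19)–(21) hold with their roles exchanged. □

**Corollary 1.** *Let $\rho_k=\rho_0\kappa_\rho^k$ and $\delta_k=\delta_0\kappa_\delta^k$, with both rates in $(0,1)$. All accurate runs on all solvable SDPs converge if and only if $\kappa_\rho=\kappa_\delta$. If $\kappa_\delta<\kappa_\rho$ and $d\ge2$, all accurate runs on all solvable SDPs with $d_P\le d$ converge if and only if $\kappa_\delta>\kappa_\rho^{\,e}$.*

## 7 Discussion and future research

For admissible schedules and accurate runs, a boundedness assumption such as that of [DGO12] can be replaced by solvability exactly when the two parameters have the same logarithmic size. When their ratio is monotone, strict complementarity removes this restriction. The restriction first appears at singularity degree two.

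Our divergent runs solve (3) exactly. We do not claim that the line search and neighborhood of Algorithm 10.1 in [DGO12] generate those particular runs. The results are also asymptotic, and they do not cover implementations that stop decreasing both parameters at positive floors.

Two questions remain. One is the exact condition for schedules that decrease more slowly than linearly. The other is whether Theorem 4 holds without monotonicity of the ratio when both of the corresponding series converge.

## A Appendix

For a solvable pair, $\mathcal W^*$ is the zero set of

$$
\operatorname{res}(w)=\|\mathcal AX-b\|+\operatorname{dist}(X,\mathcal S^n_+)+\operatorname{dist}(C-\mathcal A^*y,\mathcal S^n_+)+\max(C\bullet X-b^Ty,0).
$$

We use two standard facts [BCR98]. A bounded function defined as a supremum over a semialgebraic family is semialgebraic. A semialgebraic function that tends to zero as $t\downarrow0$ is $O(t^a)$ for some $a>0$.

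**Lemma 7.** *For a solvable pair, there are $c,a>0$ such that*

$$
\operatorname{dist}(w,\mathcal W^*)\le c\,\Gamma\,\big(\operatorname{res}(w)/\Gamma\big)^a\qquad\text{whenever }\Gamma\ge1+\|w\|.
$$

**Proof.** Let $\varphi(t)$ be the supremum of $\operatorname{dist}(w,\mathcal W^*)/\Gamma$ subject to $\Gamma\ge1+\|w\|$ and $\operatorname{res}(w)\le t\Gamma$. This function is bounded and semialgebraic, so it suffices to prove that $\varphi(t)\to0$ as $t\downarrow0$.

Otherwise there are $\varepsilon>0$ and sequences with $\operatorname{res}(w_l)=o(\Gamma_l)$ and $\operatorname{dist}(w_l,\mathcal W^*)\ge\varepsilon\Gamma_l$. In particular, $\Gamma_l=O(1+\|w_l\|)$. A finite limit point would have zero residual and positive distance to $\mathcal W^*$, so $\|w_l\|\to\infty$.

Along a subsequence, $w_l/\|w_l\|\to w'=(X',y')$, where

$$
\mathcal AX'=0,\qquad X'\succeq0,\qquad-\mathcal A^*y'\succeq0,\qquad C\bullet X'\le b^Ty'.
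$$

Thus $w^*+sw'\in\mathcal W^*$ for every $w^*\in\mathcal W^*$ and $s\ge0$. This gives $\operatorname{dist}(w_l,\mathcal W^*)=o(\|w_l\|)$, a contradiction. □

**Lemma 8.** *Consider a solvable pair with $d_P\le d$, where $d\ge1$, and put $p=2^{d-1}$. There are an orthogonal projector $\Pi$, constants $c_1>0$ and $c_2\ge0$, and a polynomial curve $\tilde y(s)$ with $b^T\tilde y(s)=f^*$, such that*

$$
C-\mathcal A^*\tilde y(s)\succeq c_1s^{p-1}\Pi-c_2s^pI\qquad(0<s\le1).\tag{22}
$$

*If $d=1$, one may take $c_2=0$. On each bounded set of matrices $X\succeq0$, there is $c_3>0$ such that*

$$
\operatorname{dist}(X,\mathcal X^*)^2\le c_3\big(\Pi\bullet X+\|\mathcal AX-b\|^2\big).\tag{23}
$$

*If instead $d_D\le d$, then (22) holds with a polynomial curve $\tilde X(s)\in\mathcal L_P$ on the left. Inequality (23) is then replaced by*

$$
\operatorname{dist}(y,\mathcal Y^*)^2\le c_3\big(\Pi\bullet Z+\|C-\mathcal A^*y-Z\|^2\big),
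$$

*valid on bounded sets of pairs $(y,Z)$ with $Z\succeq0$.*

**Proof.** Take $W_i$ and $\mathcal V_i$ as in Section 3, adding zero matrices if necessary. Let $\Pi_i$ be the projector onto $\mathcal V_i^\perp$, and put $\Pi=\Pi_d$. After scaling the $W_i$, we have $\Pi_1\preceq W_1$ and

$$
\|\Pi_{i+1}v\|^2\le v^TW_{i+1}v+c\|\Pi_iv\|\|v\|\qquad(v\in\mathbb R^n).
$$

Hence $\Pi_{i+1}\preceq W_{i+1}+(c/s)\Pi_i+sI$ for every $s>0$.

We claim that there are polynomials $Q_i$, with coefficients in the span of $W_1,\dots,W_i$, such that

$$
s^{p_i-1}\Pi_i\preceq Q_i(s)+cs^{p_i}I,\qquad p_i=2^{i-1}.
$$

For $i=1$, take $Q_1=W_1$, with no error term. For the induction step, multiply the preceding matrix inequality by $s^{2p_i-1}$ and apply the claim for $i$ at $s^2$. This gives the claim with $Q_{i+1}(s)=s^{2p_i-1}W_{i+1}+cQ_i(s^2)$.

Fix a solution $(X^*,y^*,Z^*)$. Every matrix orthogonal to $\mathcal L_P$ has the form $tZ^*-\mathcal A^*z$ with $b^Tz=0$. Thus $Q_d(s)=t(s)Z^*-\mathcal A^*z(s)$, where $t$ and $z$ are polynomials and $b^Tz(s)=0$. Choose $c_1>0$ with $c_1t(s)\le1$ on $[0,1]$. Then $\tilde y(s)=y^*+c_1z(s)$ satisfies

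$$
C-\mathcal A^*\tilde y(s)=(1-c_1t(s))Z^*+c_1Q_d(s)\succeq c_1Q_d(s),
$$

which proves (22).

For (23), let $X^\dagger\in\mathcal X^*$ have range $\mathcal V_d$. Let $\mathcal E$ be the space of symmetric matrices annihilated by $\Pi$, and put $X^\circ=(I-\Pi)X(I-\Pi)$. Semidefiniteness gives $\|X-X^\circ\|^2\le2\operatorname{tr}(X)\,\Pi\bullet X$.

Put $\varepsilon=\|\mathcal AX^\circ-b\|$. By linear algebra, there is $X'\in\mathcal E$ with $\mathcal AX'=b$ and $\|X'-X^\circ\|\le c\varepsilon$. For a sufficiently large constant $c'$, the matrix

$$
\frac{X'+c'\varepsilon X^\dagger}{1+c'\varepsilon}
$$

is semidefinite, feasible, and within $O(\varepsilon)$ of $X^\circ$. It is optimal because $Z^*$ vanishes on $\mathcal V_d$. This proves (23).

For the dual statements, every matrix orthogonal to $\mathcal L_D$ has the form $tX^*+W$ with $\mathcal AW=0$ and $C\bullet W=0$. The same construction therefore gives $\tilde X(s)$.

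Finally, put $Z^\circ=(I-\Pi)Z(I-\Pi)$ and $\varepsilon=\|C-\mathcal A^*y-Z^\circ\|$. Move $y$ by $O(\varepsilon)$ so that its slack lies in $\mathcal E$. Then combine it, as above, with an optimal point whose slack has range $\mathcal V_d$. The result is optimal and within $O(\varepsilon)$ of $y$, which proves the dual error bound. □

## References

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[BW81] J.M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83:495–530, 1981.

[CG22] S. Cipolla and J. Gondzio. Proximal stabilized interior point methods for quadratic programming and low-frequency-updates preconditioning techniques. arXiv:2205.01775, 2022.

[CV13] P.L. Combettes and B.C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis*, 78:17–31, 2013.

[DGO12] A. Dehghani, J.-L. Goffin, and D. Orban. A primal-dual regularized interior-point method for semidefinite programming. *Les Cahiers du GERAD*, G-2012-12, 2012. Journal version: *Optimization Methods and Software*, 32(1):193–219, 2017. Our numbering refers to the report.

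[FO12] M.P. Friedlander and D. Orban. A primal-dual regularized interior-point method for convex quadratic programs. *Mathematical Programming Computation*, 4:71–107, 2012.

[HHY21] G. Haeser, O. Hinder, and Y. Ye. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. *Mathematical Programming*, 186:257–288, 2021.

[LRS26] X. Li, R.T. Rockafellar, and D. Sun. Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519, 2026.

[PG22] S. Pougkakiotis and J. Gondzio. An interior point-proximal method of multipliers for linear positive semi-definite programming. *Journal of Optimization Theory and Applications*, 192:97–129, 2022.

[PLS08] L.A. Parente, P.A. Lotito, and M.V. Solodov. A class of inexact variable metric proximal point algorithms. *SIAM Journal on Optimization*, 19:240–260, 2008.

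[Roc76] R.T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1:97–116, 1976.

[Stu00] J.F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10:1228–1248, 2000.

[TLMO19] T. Tsuchiya, B.F. Lourenço, M. Muramatsu, and T. Okuno. A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. arXiv:1912.09696, 2019.
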